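# Polynomial Chase Termination for TGDs Beyond Bounded Null Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chase repairs a database instance that violates a set of constraints, but it need not terminate. Meier, Schmidt and Lausen introduced *inductive restriction* as a condition under which every chase sequence has polynomial length. For tuple-generating dependencies (TGDs), we derive the same conclusion from a strictly weaker hypothesis. Our *inductively $k$-gauged* sets form a decidable class for each $k$. Together, these classes contain all inductively restricted sets of TGDs, in the corrected form of that notion, and all sets whose Skolem chase terminates on every instance. Unlike those conditions, ours allows the depth of null values to grow with the data. This gain cannot be obtained by rewriting: we give an inductively 2-gauged set that defines a query expressible neither in Datalog nor by any set of TGDs with bounded null depth.

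## 1 Introduction

The chase is a basic tool in data exchange, query optimization and query answering under constraints [9,10]. It picks a violated constraint and adds facts that satisfy it, inventing null values where necessary. New nulls may cause new violations, and it is undecidable whether the process stops [9]. Applications therefore rely on sufficient conditions. A particularly useful guarantee is a polynomial bound on the length of *every* chase sequence on *every* instance.

The main theorem of Meier, Schmidt and Lausen [16] asserts this guarantee for inductively restricted constraints. Their report and erratum [17] corrects the definition and extends it to the T-hierarchy. Super-weak, joint and model-faithful acyclicity [15,14,7] give the same guarantee by ensuring that the Skolem chase terminates. Further acyclicity tests are tailored to the standard chase [4,12].

The usual route to a polynomial bound is to show that nulls are nested only to a constant depth. This route has a known limit: a set of TGDs with bounded depth can be rewritten into Datalog [15,14,20]. Krötzsch, Marx and Rudolph [13] showed that the terminating standard chase is more expressive, even on polynomial-time queries. Their polynomial bound on the chase, however, uses the strategy that applies Datalog rules first. Hanisch and Krötzsch [11] gave a decidable condition that permits unbounded depth. It assumes the same strategy, and its bounds are exponential or higher once cycles occur. We make two contributions.

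**A polynomial termination condition that permits unbounded depth.** Inductive restriction decomposes a constraint set and requires each part to be *safe*. We replace safety by a weaker requirement, which lets a TGD extend a chain of nulls repeatedly. Before each extension, every member of the chain must have a name of its own. Names come from values of lower rank or from one other chain that has already stopped growing. Lengths then add up from chain to chain instead of multiplying. A finite test certifies this behavior, and Theorem 1 derives a polynomial bound for all instances and all chase orders.

**Expressive power beyond Datalog.** We exhibit twelve TGDs that pass the test and define a query outside Datalog. Hence the new condition is strictly more expressive than *any* condition on TGDs that bounds null depth, decidable or not (Theorem 2). To our knowledge, this is the first set of TGDs shown to exceed Datalog while having polynomial chase length in every order.

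We do not treat equality-generating dependencies, which [16] allows. We also claim no syntactic inclusion of the higher levels of the T-hierarchy or of the classes in [4,12].

**Structure.** Section 2 fixes notation and Section 3 presents the twelve TGDs. Section 4 introduces the condition and states the termination theorem. Section 5 studies expressive power. Proofs are in the appendix.

## 2 Preliminaries

**Databases and constraints.** A *value* is a constant or a labeled null. An *instance* $I$ is a finite set of facts, and $\|I\|$ is the number of values in it. A *position* is an argument place of a relation symbol. A TGD is a sentence $\forall\bar x\,(\phi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y))$ whose body $\phi$ and head $\psi$ are conjunctions of atoms, possibly with constants. The body may be empty. The *frontier* consists of the universal variables of the head, all of which must occur in the body. For a finite set $\Sigma$ of TGDs, $pos(\Sigma)$ is the set of positions in its bodies. A *Datalog program* is a set of TGDs without existential variables.

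**Chase.** A (standard) *chase step* takes an instantiation $\alpha(\bar a)$ of a TGD that is violated in the current instance and adds its head, with fresh nulls for the existential variables. An *oblivious* step only requires the body to be present. The body, head and frontier of a step are those of its TGD after instantiation. A step *produces* the facts of its head that were absent before. A *chase sequence* is any sequence of standard steps. We assume neither fairness nor priorities.

**Terms.** Each existential variable $y$ has a *Skolem symbol* $f_y$ whose arguments are the frontier of its TGD. A TGD fires at most once per frontier tuple, so we identify the nulls created in a chase sequence with terms. Initial values and constants have depth $0$, and each application of a symbol adds $1$. The *Skolem chase* closes an instance under the TGDs with each $y$ replaced by its term. A set is *Skolem-terminating* if this closure is finite for every instance.

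We call $\Sigma$ *depth-bounded* if, for some $k$, every instance has a finite chase sequence that ends in a model of $\Sigma$ and creates only nulls of depth at most $k$. Note that one such sequence per instance suffices.

**Queries.** Given an input schema and a nullary symbol $\mathrm{Goal}$, the set $\Sigma$ *defines* the query consisting of all input instances $I$ with $I\cup\Sigma\models\mathrm{Goal}$.

## 3 A Motivating Example

Consider instances that store a graph and a machine. The graph has relations $\mathrm{Edge}$, $\mathrm{Src}$ and $\mathrm{Tgt}$. We write $d(c)$ for the length of a shortest directed path from a source to $c$, which may be $\infty$.

The machine is nondeterministic and has two counters over the nonnegative integers. It starts in a state from $\mathrm{Init}$ with both counters zero. Its transitions are stored in four binary relations on states: $\mathrm{Inc}$ increments the first counter, $\mathrm{Dec}$ decrements it if it is positive, $\mathrm{Zero}$ requires it to be zero, and $\mathrm{Swap}$ exchanges the counters. We are interested in the following query.

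> $q_{\mathrm{dist}}$: Is there a target $t$ such that the first counter can reach the value $d(t)$?

The set $\Sigma_{\mathrm{dist}}$ below uses three abbreviations:
$$
\begin{aligned}
\mathit{mark}(w)&:=L(v,w),\,A(v,u),\,A(w,u),\\
\mathit{next}(x,y)&:=S(x,y,w),\,\mathit{mark}(w),\\
\mathit{below}(z,x)&:=S(x,x,z).
\end{aligned}
$$
The hidden variables are fresh in each occurrence. They are universal in bodies and existential in the head of $\alpha_6$.
$$
\begin{array}{ll}
\alpha_1:&\mathrm{Src}(c)\to \mathit{below}(c,c),\,L(c,c),\,A(c,c)\\
\alpha_2:&\mathrm{Edge}(b,c)\to \mathit{below}(c,c),\,A(c,b)\\
\alpha_3:&\mathit{next}(x,y)\to \mathit{below}(y,y)\\
\alpha_4:&\mathit{next}(z,z'),\,\mathit{below}(z',x)\to \mathit{below}(z,x),\,L(z,x)\\
\alpha_5:&A(x,y),\,\mathit{next}(x,x'),\,\mathit{next}(y,y')\to A(x',y')\\
\alpha_6:&\mathrm{Edge}(b,c),\,\mathit{below}(c,x),\,A(x,y),\,\mathit{below}(y,z),\,\mathit{mark}(z)\to\exists x'\,\mathit{next}(x,x')\\[4pt]
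\alpha_7:&\mathrm{Tgt}(t),\,\mathrm{Init}(q)\to \mathrm{Conf}(t,q,t,t)\\
\alpha_8:&\mathrm{Conf}(t,q,x,y),\,\mathrm{Inc}(q,q'),\,\mathit{next}(x,x')\to \mathrm{Conf}(t,q',x',y)\\
\alpha_9:&\mathrm{Conf}(t,q,x,y),\,\mathrm{Dec}(q,q'),\,\mathit{next}(x',x)\to \mathrm{Conf}(t,q',x',y)\\
\alpha_{10}:&\mathrm{Conf}(t,q,t,y),\,\mathrm{Zero}(q,q')\to \mathrm{Conf}(t,q',t,y)\\
\alpha_{11}:&\mathrm{Conf}(t,q,x,y),\,\mathrm{Swap}(q,q')\to \mathrm{Conf}(t,q',y,x)\\
\alpha_{12}:&\mathrm{Conf}(t,q,x,y),\,\mathit{mark}(x)\to\mathrm{Goal}
\end{array}
$$

The first six TGDs attach to each reachable node $c$ a chain whose first mark is $d(c)$ steps away. The other six run the machine on the chain of a target. Read $L(z,x)$ as "$z$ precedes $x$" and $A(x,y)$ as "$y$ is a name of $x$". A member of a chain is thus marked when it shares a name with an earlier member.

A fact $\mathit{below}(z,x)$ is a dormant loop. Once $z$ is marked, it yields $\mathit{next}(x,x)$, and $\alpha_6$ can no longer fire at $x$. This device adapts the "emergency brake" of [13,2]. For an edge from $b$ to $c$, the TGD $\alpha_5$ walks along both chains in parallel. The marked member of the chain of $b$ loops, so it names two consecutive members of the chain of $c$ and marks the second.

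The difficulty is that the graph may be cyclic, the instance may already contain arbitrary $S$-, $L$- and $A$-facts, and the chase may postpone $\alpha_3$–$\alpha_5$. However, the body of $\alpha_6$ can be derived only by doing the postponed work. Whenever a chain grows, its nulls have pairwise different names, taken from the $n$ initial values and from one chain that has already stopped. So the $j$-th chain to stop has at most $j(n+1)$ nulls. The next section turns this argument into a test.

## 4 Polynomial Chase Termination

**Inductive restriction.** We first review the earlier condition. For a TGD $\alpha$ and a set $P$ of positions, let $cl(\alpha,P)$ consist of the head positions that hold an existential variable, or hold some frontier variable whose body occurrences all lie in $P$. The *affected positions* of $\Sigma$ [3] form the least $P$ with $cl(\alpha,P)\subseteq P$ for all $\alpha\in\Sigma$.

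The *propagation graph* has the following edges for each frontier variable $x$ that occurs in its body only at affected positions. From each body position of $x$, there is an edge to each head position of $x$, and a *special* edge to each position of an existential variable of that TGD. The set $\Sigma$ is *safe* if no cycle contains a special edge [16].

The next definition was stated in [16] with standard steps, which does not ensure termination (see Example 4 in [17]). Following the correction in [17], we use an oblivious step and a single set of positions.

**Definition 1.** Write $\alpha\prec_P\beta$ if there are an oblivious $\alpha$-step from an instance $I$ to an instance $J$ and a tuple $\bar b$ such that $I\models\beta(\bar b)$, $J\not\models\beta(\bar b)$, and some null in the frontier of $\beta(\bar b)$ occurs in $I$ only at positions from $P$.

The *minimal restriction system* of $\Sigma$ is the least pair $(E,P)$, with $E\subseteq\Sigma^2$ and $P\subseteq pos(\Sigma)$, such that

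- $\alpha\prec_P\beta$ implies $(\alpha,\beta)\in E$, and
- $cl(\alpha,P)\cap pos(\Sigma)\subseteq P$ for every $\alpha$ incident with an edge of $E$.

If $(\Sigma,E)$ is strongly connected and has an edge, then $\mathit{part}(\Sigma):=\{\Sigma\}$. Otherwise $\mathit{part}(\Sigma)$ is the union of the sets $\mathit{part}(C)$ over all strongly connected components $C$ that contain a cycle. The set $\Sigma$ is *inductively restricted* if every member of $\mathit{part}(\Sigma)$ is safe. □

In the definition of $cl$ we ask for *some* frontier variable, where [16] says *every*. The literal wording would accept the non-terminating set consisting of $U(x)\to\exists y\,R(x,y)$, of $R(x,y),D(z)\to V(y),V(z)$, and of $V(y)\to U(y)$. From now on, inductive restriction always refers to Definition 1.

**Gauged sets.** Let $\Gamma$ be a set of TGDs and $\Theta$ a set of unary Skolem symbols of $\Gamma$. For $f\in\Theta$ and a term $a$ that does not begin with $f$, the nulls $f(a),f(f(a)),\dots$ form a *thread*, whose members are called *cells*. Our first tool is Marnette's critical instance [15], chased with every thread contracted to one term.

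**Definition 2.** The *shape* of a term is obtained by replacing each depth-$0$ value other than a constant of $\Gamma$ by $*$, and then exhaustively replacing $f(f(t))$ by $f(t)$ for $f\in\Theta$. The *rank* of a term is the depth of its shape. The *base shapes* are $*$ and the constants of $\Gamma$. Let $K(\Gamma,\Theta)$ be the Skolem chase of the set of all facts over base shapes, computed with each new term replaced by its shape. □

To see what happens inside a thread, we keep a few values distinct and summarize the others. This idea is familiar from shape analysis [19].

**Definition 3.** A *frame* is a set of *regions*, each of which has a base shape or a shape from $K(\Gamma,\Theta)$, and hence a rank. It is built as follows.

- Each of these shapes is a region.
- There are finitely many further regions, called *points*, whose shapes are not constants. The constants of $\Gamma$ also count as points.
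- The points whose shapes begin with a symbol of $\Theta$ are partitioned into nonempty lists of equal shape. Each list $p_1,\dots,p_r$ is completed by new regions of that shape, called *gaps*, to a linearly ordered *track* $g_0<p_1<g_1<\dots<p_r<g_r$. □

A point stands for one value, a track for one thread, and a gap for a possibly empty interval of that thread.

**Definition 4.** An *abstract step* is a TGD of $\Gamma$ with a map $h$ from all its variables to regions. For each existential variable $y$, the region $h(y)$ must have the shape of $f_y(\bar\sigma)$, where $\bar\sigma$ lists the shapes of the frontier regions. If $f_y\in\Theta$, let $a$ be the frontier region and $b=h(y)$. We then also require the following.

- If $a$ and $b$ have the same shape, then either neither lies on a track or both lie on the same track. In the latter case $a\le b$, no point lies strictly between them, and $a\ne b$ if $a$ is a point.
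- If their shapes differ and $b$ lies on a track, then no point lies strictly below $b$.

A *run* is a finite sequence of abstract steps in which each body fact either contains only regions of base shape or belongs to the head of an earlier step.

For $f\in\Theta$, an *$f$-extension at $x$* is an abstract step of the TGD of $f$ that maps all universal variables to points, and whose frontier is a point $x$ with a shape beginning with $f$. □

We can now describe the three ways in which the argument of Section 3 could fail: a cell has no suitable name, two cells share a name, or a thread grows after it has supplied names.

**Definition 5.** A *gauge* for $\Gamma$ consists of a set $\Theta$ and, for each $f\in\Theta$, a binary relation symbol $A_f$ of $\Gamma$ and a body variable $y_f$ of the TGD of $f$.

Consider a run that ends with an $f$-extension at $x$, with map $h$. Let $F$ consist of the body facts of all steps and the head facts of all steps but the last. The run is *blocked* if the head of the last TGD can be mapped into $F$, sending the frontier variable to $x$ and all existential variables to points. The run is *critical* if it is not blocked and one of the following holds.

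- **(C1)** Some point $p\le x$ has no fact $A_f(p,u)\in F$ in which $u$ either has smaller rank than $x$, or has the rank of $x$ and shares a track with $h(y_f)$.
- **(C2)** There are points $p<p'\le x$ and a point $u$ with $A_f(p,u),A_f(p',u)\in F$, and the run contains an $f$-extension at $p'$.
- **(C3)** The point $x$ is the last point of its track. Moreover, for some $g\in\Theta$, the run contains a $g$-extension at a point of the same rank as $x$ that maps $y_g$ into the track of $x$.

The extensions in (C2) and (C3) may be the last step itself. □

**Definition 6.** Let $m$ be the largest number of variables in a TGD of $\Gamma$. The set $\Gamma$ is *$k$-gauged* if it has a gauge such that

- all shapes in $K(\Gamma,\Theta)$ have depth at most $k$, and
- no frame with at most $2m+2$ points besides the constants has a critical run.

A set $\Sigma$ is *inductively $k$-gauged* if every member of $\mathit{part}(\Sigma)$ is $k$-gauged. It is *inductively gauged* if this holds for some $k$. □

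The following lemma relates the new condition to earlier ones and shows that it can be checked. Let $k_0$ be one more than the number of positions in the schema.

**Lemma 1.** Let $\Sigma$ be a set of TGDs.

1. If $\Sigma$ is inductively restricted, then it is inductively $k_0$-gauged, with $\Theta=\emptyset$ in every part.
2. If $\Sigma$ is Skolem-terminating, then it is inductively gauged, with $\Theta=\emptyset$ in every part.
3. The set $\Sigma_{\mathrm{dist}}$ is inductively 2-gauged.
4. Given $\Sigma$ and $k$, it is decidable whether $\Sigma$ is inductively $k$-gauged. For fixed $k$, the problem is in coNEXPTIME. □

Our main result extends the guarantee of [16,17] to the larger class.

**Theorem 1.** For every inductively gauged set $\Sigma$ of TGDs there is a polynomial $Q\in\mathbb N[X]$ such that no chase sequence with $\Sigma$, starting from any instance $I$, has more than $Q(\|I\|)$ steps. If $\Theta=\emptyset$ can be chosen in every part, then $\Sigma$ is also depth-bounded. □

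## 5 Expressive Power

A weaker termination condition might only accept new ways of writing queries that were already available. For conditions that bound the depth, this is always the case. The next lemma is essentially known [15,14,20].

**Lemma 2.** Every query defined by a depth-bounded set of TGDs is defined by a Datalog program. □

The example from Section 3 escapes this limit.

**Proposition 1.** Over the input schema of graph and machine relations, $\Sigma_{\mathrm{dist}}$ defines $q_{\mathrm{dist}}$. □

**Proposition 2.** No Datalog program defines $q_{\mathrm{dist}}$. □

Earlier separations of polynomial-time queries from Datalog use pumping arguments [1,8]. Our proof instead shows that a Datalog program for $q_{\mathrm{dist}}$, combined with a theorem of Colcombet and Löding [6], would solve the halting problem.

Every Datalog program is inductively 2-gauged, with $\Theta=\emptyset$. Lemmas 1 and 2 and the two propositions therefore give our second result.

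**Theorem 2.** The queries defined by inductively 2-gauged sets strictly include the queries defined by depth-bounded sets of TGDs. In particular, all chase sequences of $\Sigma_{\mathrm{dist}}$ have polynomial length on all instances, but no depth-bounded set defines the same query, whatever auxiliary relations it uses. □

Inductively restricted and Skolem-terminating sets of TGDs are depth-bounded by Lemma 1 and Theorem 1. Hence both inclusions in Lemma 1 are strict, even up to rewriting. Choosing $k=k_0$ gives a single decidable condition on TGDs that strictly extends inductive restriction in both respects.

# APPENDIX

## A Proof of Lemma 1

If $\Theta=\emptyset$, there are no extensions and hence no critical runs. Moreover, $K(\Gamma,\emptyset)$ is an ordinary Skolem chase.

**Part 1.** Let $\Gamma$ be safe. By induction on derivations, terms of positive depth occur in $K(\Gamma,\emptyset)$ only at affected positions. So a frontier variable bound to such a term contributes its edges to the propagation graph. Copying the term follows an ordinary edge, and using it as an argument of a new term follows a special edge.

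By a second induction, a position holding a term of depth $d\ge1$ is the end of a walk with at least $d-1$ special edges. By safety, these edges have distinct targets. Thus $d\le k_0$.

**Part 2.** Every subset $\Gamma$ of a Skolem-terminating set is Skolem-terminating, so $K(\Gamma,\emptyset)$ is finite.

**Part 3.** We show that every $\Gamma\subseteq\Sigma_{\mathrm{dist}}$ is 2-gauged. If $\alpha_6\notin\Gamma$, take $\Theta=\emptyset$. Otherwise let $f$ be the Skolem symbol of $x'$ in $\alpha_6$, and take $\Theta=\{f\}$, $A_f=A$ and $y_f=y$.

The symbols $\mathrm{Src}$ and $\mathrm{Edge}$ occur in no head, so their arguments always have shape $*$. The TGDs $\alpha_3$, $\alpha_4$ and $\alpha_6$ fill the first two positions of $S$ only from these same positions or with $x'$. Hence, in $K(\Gamma,\Theta)$ and in every run, these two positions hold only the shapes $*$ and $f(*)$. The other three Skolem symbols are applied only to these shapes, so all shapes have depth at most $2$.

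Fix a frame, a run with its set $F$, and a track $T$. Call regions of shape $*$ *base*, and regard them as lying below all regions of $T$. We prove four properties. Each is trivial for facts over base regions. For other facts, we use induction on the first step whose head contains the fact.

**(I1)** *Let $S(a,b,e)\in F$. If $b$ is base, so is $a$. If $a$ is on $T$, so is $b$. If $b$ is on $T$, then $a$ is base or on $T$, we have $a\le b$, and no point of $T$ lies strictly between them.*

The TGDs $\alpha_1$–$\alpha_4$ give $a=b$. For $\alpha_6$, the claim follows from Definition 4, since $a$ has shape $*$ or $f(*)$.

**(I2)** *If $\mathit{below}(z,x)\in F$ and $z$ is on $T$, then $x$ is on $T$.*

The fact does not come from $\alpha_6$, since the third argument of its $S$-atom lies on no track. For $\alpha_3$ we have $z=x$. For $\alpha_4$, the region $z'$ is on $T$ by (I1), and induction applies.

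**(I3)** *Let $\mathit{below}(z,x)\in F$, where $x$ is a point of $T$. Then $z$ is base or on $T$, and $z\le x$. For every point $p$ of $T$ with $z\le p\le x$, we have $\mathit{below}(p,x)\in F$, and also $L(p,x)\in F$ if $p\ne x$.*

The fact does not come from $\alpha_6$, because Definition 4 forbids $a=b$ at a point. The case $\alpha_3$ is immediate. For $\alpha_4$, apply induction to $\mathit{below}(z',x)$ and (I1) to $\mathit{next}(z,z')$. This gives the claim about $z$. It also shows that each $p$ in question equals $z$ or satisfies $z'\le p$. The head of $\alpha_4$ covers the first case and induction covers the second.

**(I4)** *Let $A(x,y)\in F$, where $x$ is on $T$ and $y$ is base or on a track. Then each point $p\le x$ of $T$ has a fact $A(p,u)\in F$ with $u$ base or on the track of $y$.*

Only $\alpha_5$ yields such a fact. Let its body contain $A(x_0,y_0)$, $\mathit{next}(x_0,x)$ and $\mathit{next}(y_0,y)$. If $p=x$, take $u=y$. Otherwise (I1) shows that $x_0$ is on $T$, that $p\le x_0$, and that $y_0$ is base or on the track of $y$. Apply induction to $A(x_0,y_0)$.

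Now let the run end with an $f$-extension at a point $x$ of $T$. Its body contains $\mathit{below}(c,x)$ with $c$ base. By (I3), $S(x,x,p)\in F$ for every point $p\le x$ of $T$. Consequently:

$(\dagger)$ If $\mathit{mark}(p)$ holds in $F$ for such a $p$, with points as witnesses, then the run is blocked.

Indeed, we can map $x'$ to $x$ and $w$ to $p$. It remains to exclude the three kinds of critical run.

- *(C1).* The body fact $A(x,h(y))$ comes from $\alpha_5$, so the point $h(y)$ occurs in the second position of $S$. It is therefore base or on a track. Base regions have rank $0$ and all tracks have rank $1$, so (I4) excludes (C1).
- *(C2).* Applying (I3) to the body of the extension at $p'$ gives $L(p,p')\in F$. Hence $\mathit{mark}(p')$ holds with witnesses $p$ and $u$. The run is blocked by $(\dagger)$.
- *(C3).* The extension in question has a body on points that contains $\mathit{below}(y,z)$ and $\mathit{mark}(z)$, with $y$ on $T$. By (I2), $z$ is a point of $T$, so $z\le x$. The run is blocked by $(\dagger)$.

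**Part 4.** A witness for $\alpha\prec_P\beta$ remains a witness when $I$ is restricted to facts from the two instantiated bodies. Thus $\mathit{part}(\Sigma)$ is computable in exponential time.

For fixed $k$, there are at most exponentially many gauges, shapes of depth at most $k$, and facts over a frame with the permitted number of points. We compute $K(\Gamma,\Theta)$ until it is complete or a deeper shape appears.

A critical run can be shortened to exponential length. Keep its last step, the extension mentioned in (C2) or (C3), and, for each fact, the first step having it in the body and the first step having it in the head. The result is a critical run with the same set $F$.

To verify non-membership, guess a member of $\mathit{part}(\Sigma)$. For each of its gauges that meets the depth bound, guess a frame and a short critical run. This takes nondeterministic exponential time. When $k$ is part of the input, all these searches remain finite. □

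## B Proof of Theorem 1

Fix a finite chase sequence with $\Sigma$ that starts from $I$. Let $B_0$ consist of the values of $I$ and the constants of $\Sigma$. Since the steps of different parts may be interleaved, we count nulls in suitable subsequences.

Let $\Gamma\subseteq\Sigma$. Consider a finite set $B\supseteq B_0$ of values and a set $X$ of steps that use TGDs from $\Gamma$. Let $N$ be the set of nulls created by $X$. A step of $X$ is *inner* if its frontier meets $N$. We call $(B,X)$ a *$\Gamma$-slice* if $B\cap N=\emptyset$ and

- the frontier of each step of $X$ lies in $B\cup N$, and
- each body fact of an inner step has all its values in $B$ or is produced by a step of $X$.

Within a slice, we treat the values of $B$ as initial values. Terms, depths, ranks and threads are understood accordingly. All values in heads of steps of $X$, and in bodies of inner steps, lie in $B\cup N$. Let $\nu$ be the number of Skolem symbols of $\Gamma$, and let $m$ be as in Definition 6.

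**Claim 1.** *If $\Gamma$ is $k$-gauged, then $|N|$ is bounded by a polynomial in $|B|$ that depends only on $\Gamma$ and $k$. If $\Theta=\emptyset$, all nulls of $N$ have depth at most $k$.*

*Proof.* Replace the values in each step of $X$ by their shapes. In steps that are not inner, send the universal variables outside the frontier to $*$ instead. By induction along $X$, all resulting body and head facts lie in $K(\Gamma,\Theta)$. Thus all ranks are at most $k$, which proves the second assertion.

*Projection to a frame.* A set $D\subseteq B\cup N$ of at most $2m+2$ values determines a frame. Its points are the members of $D$ and the constants of $\Gamma$. Each thread meeting $D$ gives a track, with its points in order of creation. Let $\pi$ fix the points, send each other cell of these threads to the gap in which it falls, and send each remaining value to its shape. Then $\pi$ preserves shapes, and each point has only itself as a preimage.

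Apply $\pi$ to the steps of $X$ up to some step $t$, with the same use of $*$ in steps that are not inner. The result is a run. The condition on bodies follows from the definition of a slice. The conditions on tracks hold because $f(a)$ is either the first cell of its thread or the immediate successor of $a$.

Every fact of $F$ that consists only of points is present in the real instance before $t$. Since $t$ is a standard step, the run is not blocked if it ends with an extension. In that case none of (C1)–(C3) holds.

*Names.* Let $t\in X$ extend a thread $T$ by creating $f(x)$ from its cell $x$, and let $y$ be the value of $y_f$ in $t$. Call $u$ a *name* of $z$ if $A_f(z,u)$ is in the head of a step of $X$ before $t$. We obtain three facts.

1. *Each cell $z$ of $T$ up to $x$ has a name that either has smaller rank than $x$, or has the same rank and shares a thread with $y$.* Let $D$ consist of $z$ and the body values of $t$. As (C1) fails, $F$ contains a suitable fact. That fact contains a region of non-base shape, so it is the image of a head fact of an earlier step.

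2. *Distinct cells $z<z'$ of $T$ up to $x$ have no common name $u$.* Otherwise let $D$ consist of $z$, $u$, the body values of $t$, and the body values of the step that extended $T$ at $z'$. The resulting run satisfies (C2).

3. *If $y$ is a cell of the same rank as $x$, then neither $t$ nor a later step of $X$ extends the thread of $y$.* Suppose that $t'$ does so, at the cell $x'$. Let $D$ consist of the body values of $t$ and $t'$. All of them exist before $t'$, when $x'$ is the last cell of its thread. The run up to $t'$ therefore satisfies (C3).

*Counting.* Let $n_r$ be one more than the number of values of $B\cup N$ of rank at most $r$, so that $n_0=|B|+1$. At most $\nu n_r^m$ nulls of rank $r+1$ are not cells. A thread of rank $r+1$ is determined by a symbol and a value of rank $r$, so there are at most $\nu n_r$ such threads. List them as $T_1,T_2,\dots$ in the order in which their last cells were created, breaking ties arbitrarily.

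Suppose that $|T_j|\ge2$, and apply the three facts to the last extension of $T_j$. The first $|T_j|-1$ cells have pairwise distinct names. These have rank at most $r$ or lie in a single thread $T_i$, and fact 3 gives $i<j$. Hence
$$|T_j|\le n_r+\max_{i<j}|T_i|,$$
where the empty maximum is $0$. This also holds if $|T_j|=1$. By induction, $|T_j|\le j\,n_r$, and therefore
$$n_{r+1}\le n_r+\nu n_r^m+\nu^2n_r^3 .$$
Iterating $k$ times proves the claim. □

We next show that the minimal restriction system $(E,P)$ of $\Gamma$ describes the flow of facts in any $\Gamma$-slice. For $s,t\in X$, write $s\to t$ if $t$ is inner and $s$ produces a body fact of $t$. We use the following observation.

$(\ddagger)$ If a null created by $s\in X$ occurs in the body of an inner step $t$, then $s\to^+t$.

Indeed, a body fact containing this null is produced by a step of $X$. That step is $s$, or it is an earlier inner step with the null in its frontier, to which induction applies.

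**Claim 2.** *For each inner step $t$:*

*(a) nulls of $N$ occur in the body of $t$ only at positions from $P$;*

*(b) if $s\to t$, then $E$ contains a nonempty path from the TGD of $s$ to the TGD of $t$.*

*Proof.* We use induction on $t$. Call a step *linked* if its TGD is incident with an edge of $E$. By $(\ddagger)$ and (b), all inner steps before $t$ are linked.

Suppose that a linked step $s\in X$ produces a body fact of $t$. Each null of $N$ in that fact was created by $s$ or copied from its frontier. In the latter case, (a) applies to $s$. The closure condition of Definition 1 thus gives:

$(\ast)$ In a body fact of $t$ produced by a linked step of $X$, the nulls of $N$ occupy only positions from $P$.

Call $s\to t$ *direct* if $s$ produces every body fact of $t$ that contains a null created by $s$. For a direct pair, we build a witness for Definition 1. Take the body of $s$, but assign distinct new constants to its variables outside the frontier. Add the body facts of $t$ that $s$ does not produce, and call the result $I_s$. It contains no null created by $s$, so an oblivious step leads from $I_s$ to $J_s:=I_s\cup\mathrm{head}(s)$.

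Let $\beta(\bar b)$ be the instantiated TGD of $t$. A body fact of $t$ produced by $s$ was absent before $s$ and contains no new constant. It is therefore missing from $I_s$, so $I_s\models\beta(\bar b)$. On the other hand, $J_s$ contains the body of $t$. Restoring the values replaced by new constants maps $J_s$ into the real instance before $t$, in which $\beta(\bar b)$ is violated. So $J_s\not\models\beta(\bar b)$. Thus a direct pair gives an edge of $E$, provided some frontier null of $t$ occurs in $I_s$ only at positions from $P$.

Choose $n\in N$ in the frontier of $t$, and let $s_0$ be its creator. We show that $s_0$ is linked. If an inner step before $t$ has a null of $s_0$ in its body, this follows from $(\ddagger)$ and (b). Otherwise only $s_0$ can produce body facts of $t$ that contain its nulls. Then $s_0\to t$ is direct and $n$ does not occur in $I_{s_0}$, so this pair gives an edge.

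Each body fact of $t$ containing $n$ is produced by $s_0$ or by an earlier inner step. By $(\ast)$, $n$ occurs in the body of $t$ only at positions from $P$. Now take any direct pair $s\to t$. The null $n$ occurs in the modified body of $s$ only if it is in the frontier of $s$, and then (a) applies to $s$. So $n$ occurs in $I_s$ only at positions from $P$, and every direct pair gives an edge.

We prove (b) for $t$ by downward induction on $s$. If $s\to t$ is not direct, a later step $s'\in X$ produces a body fact of $t$ containing a null of $s$. Then $s'$ is inner, and $s\to^+s'\to t$ by $(\ddagger)$. The outer induction gives a path for $s\to^+s'$, and the downward induction gives one for $s'\to t$. This proves (b). Every $s$ with $s\to t$ is now linked, so $(\ast)$ gives (a). □

**Claim 3.** *If $\Gamma$ is inductively $k$-gauged, then in every $\Gamma$-slice $|N|$ is bounded by a polynomial in $|B|$ that depends only on $\Gamma$ and $k$. If $\Theta=\emptyset$ in every part, the depths in $N$ are bounded by a constant that depends only on $\Gamma$ and $k$.*

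*Proof.* We use induction on $|\Gamma|$. If $\mathit{part}(\Gamma)=\{\Gamma\}$, Claim 1 applies. Otherwise let $C_1,\dots,C_\ell$ be all strongly connected components of $(\Gamma,E)$ in topological order. Let $X_j$ consist of the steps of $X$ that use $C_j$, let $N_j$ be their nulls, and put $B_j:=B\cup N_1\cup\dots\cup N_{j-1}$ for $j\ge1$.

We check that $(B_j,X_j)$ is a $C_j$-slice. By $(\ddagger)$ and Claim 2, the frontiers of $X_j$ lie in $B_j\cup N_j$. Consider a body fact of a step of $X_j$ whose frontier meets $N_j$. Either its values lie in $B$, or by Claim 2 it is produced by a step of some $X_i$ with $i\le j$. If $i<j$, its values lie in $B_i\cup N_i\subseteq B_j$, as required.

If $C_j$ contains a cycle, it is a proper subset of $\Gamma$ with $\mathit{part}(C_j)\subseteq\mathit{part}(\Gamma)$, and induction applies. Otherwise $(\ddagger)$ and Claim 2 show that no frontier of $X_j$ meets $N_j$. Then $|N_j|\le\nu(|B_j|+1)^m$, and these nulls have depth $1$ over $B_j$. Composing the $\ell$ polynomials proves the first assertion. Adding the $\ell$ depth bounds proves the second. □

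Finally, $B_0$ and the set of all steps form a $\Sigma$-slice. By Claim 3, the number of values in the sequence is polynomial in $\|I\|$. Each step produces a new fact over these values and the relation symbols of $\Sigma$, so the number of steps is polynomial as well. The bound holds for every finite sequence, which also excludes infinite ones. A maximal sequence ends in a model of $\Sigma$, so the second assertion of Claim 3 gives depth-boundedness. □

## C Proof of Lemma 2

Let $k$ witness depth-boundedness. If $I\cup\Sigma\models\mathrm{Goal}$, the model reached by the witnessing sequence contains $\mathrm{Goal}$. So the Skolem chase derives $\mathrm{Goal}$ using only terms of depth at most $k$. The converse holds because the Skolem chase is sound.

A term of depth at most $k$ is determined by one of finitely many skeletons of Skolem symbols and by its tuple of depth-$0$ values. For each relation symbol and each choice of skeletons for its arguments, introduce a relation on these tuples. When all skeletons are trivial, use the original symbol.

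For each TGD, take every assignment of skeletons to its universal variables under which all body and head terms have depth at most $k$. Each assignment gives a Datalog rule over the new relations. These finitely many rules simulate exactly the derivations above. □

## D Proof of Proposition 1

By induction on computations, whenever the counters hold $(i,j)$, the first counter has already taken every value up to $\max(i,j)$. In particular, the set $V$ of reachable values of the first counter is closed downward and contains all reachable values of the second.

**Suppose that $I$ satisfies $q_{\mathrm{dist}}$.** Fix a model of $I$ and $\Sigma_{\mathrm{dist}}$. If $d(c)$ is finite, $\alpha_1$ or $\alpha_2$ gives $\mathit{below}(c,c)$. By $\alpha_3$ and $\alpha_4$, every $\mathit{next}$-path $c=x_0,x_1,\dots$ then satisfies $\mathit{below}(x_i,x_j)$ for $i\le j$ and $L(x_i,x_j)$ for $i<j$.

We show by induction on $d=d(c)$ that there is such a path $x_0,\dots,x_d$ with $x_d$ marked. For $d=0$, use $\alpha_1$. For $d>0$, choose an edge from $b$ to $c$ with $d(b)=d-1$, and a path $y_0,\dots,y_{d-1}$ for $b$. Since $y_{d-1}$ is marked and below itself, $\mathit{next}(y_{d-1},y_{d-1})$ holds. Put $y_d:=y_{d-1}$.

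The TGD $\alpha_2$ gives $A(x_0,y_0)$. Given $x_0,\dots,x_i$ with $A(x_i,y_i)$ and $i<d$, apply $\alpha_6$ with $z=y_{d-1}$ to obtain $x_{i+1}$. Then $\alpha_5$ gives $A(x_{i+1},y_{i+1})$. In the end, $x_{d-1}$ and $x_d$ share the name $y_{d-1}$, so $x_d$ is marked.

Now take a target $t$ with $d(t)\in V$. Follow a computation until its first counter first equals $d(t)$. Both counters stay at most $d(t)$, so $\alpha_7$–$\alpha_{11}$ reproduce the computation on the path of $t$. Then $\alpha_{12}$ gives $\mathrm{Goal}$.

**Suppose that $I$ does not satisfy $q_{\mathrm{dist}}$.** We construct a model without $\mathrm{Goal}$. Its elements are $\top$ and $c_i$, for values $c$ of $I$ and $i\ge0$, where $c_0=c$. Besides $I$, it contains:

- $L(\top,\top)$ and $A(\top,\top)$;
- $S(c_i,c_{i+1},\top)$ for all $i$, and $S(c_i,c_i,c_j)$ for $j\le i$;
- $L(c_j,c_i)$ if $j<i$ or $j=i\ge d(c)$;
- $A(c_i,b_j)$ if $d(c)\le d(b)+1$ and either $i=j$ or $i\ge d(c)$;
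- $\mathrm{Conf}(t,q,t_i,t_j)$ for each target $t$ and reachable configuration $(q,i,j)$.

The element $\top$ and each $c_i$ with $i\ge d(c)$ are marked, with themselves as witnesses. If $i<d(c)$, every $L$-predecessor of $c_i$ is some $c_j$ with $j<i$. The names of $c_i$ have index $i$ and those of $c_j$ have index $j$, so $c_i$ is not marked. Thus $\mathit{next}$ consists exactly of the pairs $(c_i,c_{i+1})$ and the loops $(c_i,c_i)$ with $i\ge d(c)$. The TGDs $\alpha_1$–$\alpha_4$ and $\alpha_6$ now hold by the definition of the model.

For $\alpha_5$, suppose that $A(c_i,b_j)$, $\mathit{next}(c_i,c_{i'})$ and $\mathit{next}(b_j,b_{j'})$ hold. If $i'\ge d(c)$, then $A(c_{i'},b_{j'})$ holds. Otherwise $i'=i+1$ and $j=i$. From $i+1<d(c)\le d(b)+1$ we get $j<d(b)$. Hence $j'=j+1=i'$, and $A(c_{i'},b_{j'})$ holds again.

Since the query is false, all reachable counter values are smaller than $d(t)$ for every target $t$. So the counter arguments of $\mathrm{Conf}$ have neither loops nor marks. It follows that $\alpha_7$–$\alpha_{11}$ hold and that the body of $\alpha_{12}$ has no match. □

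## E Proof of Proposition 2

We use the following special case of the decidability of boundedness for cost monadic logic over finite trees.

**Theorem (Colcombet and Löding [6]).** Given a finite ranked alphabet and a monadic second-order (MSO) formula $\psi(X)$, it is decidable whether there is a number $n$ such that every finite tree over this alphabet has a set $X$ of at most $n$ nodes satisfying $\psi$.

For a machine instance $M$, let $V_M$ be the set of reachable values of its first counter. Finiteness of $V_M$ is undecidable. Indeed, using $\mathrm{Swap}$, we can encode any deterministic two-counter machine started with empty counters. If $V_M$ is infinite, that machine does not halt. If $V_M$ is finite, only finitely many configurations are reachable, and simulation decides halting. A test for finiteness would thus decide the halting problem for these machines, contradicting [18].

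Assume that a Datalog program $\Pi$ defines $q_{\mathrm{dist}}$. We may assume that its heads are single atoms. We show how to decide whether $V_M$ is finite. For a graph instance $G$, let $\delta(G)$ be the least distance from a source to a target. Since $V_M$ is closed downward,
$$M\cup G\cup\Pi\models\mathrm{Goal}\quad\Longleftrightarrow\quad\delta(G)\in V_M.\tag{1}$$

We encode proof trees over a finite alphabet in the usual way [5]. Let $W_0$ consist of the values of $M$ and the constants of $\Pi$. Let $W_1$ consist of as many new symbols as the largest number of variables in a rule.

A *code* is a finite tree of rule nodes and fact leaves. A rule node is labeled by a rule of $\Pi$ instantiated over $W_0\cup W_1$, and it has one child for each body atom. This child is a rule node with that atom as its head, or a fact leaf labeled by that atom. Fact leaves must be facts of $M$ or atoms over $\mathrm{Edge}$, $\mathrm{Src}$ and $\mathrm{Tgt}$. The root has head $\mathrm{Goal}$.

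Consider the pairs $(v,a)$ in which $a\in W_1$ occurs in the label of node $v$. Identify $(v,a)$ with $(v',a)$ if $v'$ is a child of $v$ and $a$ occurs in the atom connecting them. Replace the classes of the generated equivalence relation by distinct new values. This turns a code $\tau$ into a proof of $\mathrm{Goal}$ from $M\cup G_\tau$, where $G_\tau$ consists of the graph facts at its leaves. By (1), $\delta(G_\tau)\in V_M$.

Conversely, let $i\in V_M$, and let $G$ be a path with $i$ edges from its only source to its only target. By (1), there is a proof tree for $\mathrm{Goal}$ from $M\cup G$. Working from the root, rename the values outside $W_0$ at each node injectively into $W_1$, keeping the symbols inherited through the connecting atom. This gives a code $\tau$. Restoring the original values maps $G_\tau$ into $G$ and preserves edges, sources and targets. Hence $\delta(G_\tau)\ge i$.

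It follows that $V_M$ is finite if and only if $\delta(G_\tau)$ is bounded over all codes $\tau$.

Being a code is a local property of a tree. The identification of pairs and reachability in $G_\tau$ are transitive closures of MSO-definable relations on pairs of a node and a symbol. They are MSO-definable, because a set of such pairs can be represented by one set of nodes per symbol. From $M$ we can therefore construct an MSO formula $\psi(X)$ stating:

> If the tree is a code, then the fact leaves in $X$ contain a path from a source to a target, including its $\mathrm{Src}$ and $\mathrm{Tgt}$ facts.

The least size of such a set $X$ is $\delta(G_\tau)+2$ on a code $\tau$, and $0$ on any other tree. The theorem of Colcombet and Löding now decides whether $V_M$ is finite, a contradiction. □
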